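\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lo}{\mathrm{l}}
\newcommand{\re}{\mathrm{r}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Mean Age of Information in the Jackson Model of Partial Offloading:
A Corrected Formula with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong \emph{et al.} gave a closed form for the mean age of information (MAoI)
under partial offloading in mobile edge computing. Their model is a stable
first-come-first-served Jackson network in which a Poisson stream is split at
random between one queue and a two-queue tandem. We show that their formula is
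false as printed, since it can be negative. We then prove a corrected theorem
for the same model and all stable parameters. It evaluates exactly the
expectation that they take as the MAoI. It also gives the time-average age of
the network, which is a different quantity. The proof consists of two
identities for a tandem without arrivals and a few races between exponential
clocks. Fork--join systems, where every task enters both branches at once, are
not covered.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{device} that acts on processed sensor data needs its results
to be recent. The age of information (AoI) measures this by the time since the
newest completed task was generated \cite{kaul}. In mobile edge computing
(MEC), a user equipment (UE) can lower its AoI by sending part of its work to
an edge server \cite{kuang}. To choose that part, one needs the mean AoI (MAoI)
as a function of the computing offloading ratio (COR) and the task generation
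rate (TGR). The difficulty is that the system time of a task depends on the
arrival gap before it.

Work \cite{dong} modelled partial offloading by a local queue in parallel with
a tandem of a transmitter and an edge server. It wrote the MAoI as an
expectation involving arrival gaps and system times, and its main result,
Theorem~1, is a closed form for that expectation. The derivation conditions on
the slower branch and on the queues at which a task waits. It uses densities
of differences of random variables and triple integrals, and it produces five
blocks of terms, four of which are left to analogy with the first. We know of
no other derivation.

The individual branches have been studied before. For one M/M/1 queue, the
MAoI was found in \cite{kaul} and the AoI distribution in \cite{inoue}. For two
queues in tandem the MAoI is known \cite{kam,miguelez}, and \cite{chiariotti}
obtained the peak AoI distribution by separating four waiting patterns. Works
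\cite{bhati,fidler} treated parallel queues by taking the minimum of
independent ages. Work \cite{rossi} revisited two parallel M/M/1 queues using
the completion time of the next packet to enter a queue. We use both ideas,
together with Palm inversion, which was applied to the AoI in \cite{kesidis}.

Our main tool describes a stationary tandem after its input is switched off.
Work \cite{zazanis} derived the time to empty in this same experiment, and we
claim no priority for that tool. We state it as an intertwining
\cite{rogers} with a chain that moves in one direction, a device used for
birth-and-death chains in \cite{diaconis}. Our contributions are as follows.
\begin{enumerate}
\item We show that \cite[Theorem~1]{dong} cannot be proved as printed. An
explicit family of stable networks contradicts it, and misprints alone do not
explain the discrepancy (Proposition~\ref{prop} and Section~\ref{sec:why}).
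\item For the Jackson model of \cite{dong}, with any stable rates, we give a
short and complete evaluation of the expectation which that theorem was meant
to evaluate (Theorem~\ref{thm}(a)). The proof uses no result of \cite{dong} and
no earlier AoI formula. It needs no multiple integrals and no conditioning on
the slower branch.
\item Under the same assumptions, a few more lines give the time-average AoI
(Theorem~\ref{thm}(b)).
\end{enumerate}

Section~\ref{sec:model} fixes the model and the metrics.
Section~\ref{sec:analysis} states the results, Section~\ref{sec:num} compares
them with the printed formula, and Section~\ref{sec:end} concludes. The
corrected theorem is proved in Appendices \ref{app:drain}--\ref{app:thm}.

\section{System Model}\label{sec:model}
\subsection{Network Model}
Fix one UE. Let $G$, $K$ and $H$ be the mean times needed to compute a whole
task locally, to transmit it, and to compute it at the edge. In \cite{dong},
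the spatial layout and the fading affect the queues only through a constant
success probability that appears in $K$. We allow arbitrary $G,K,H>0$, so the
results apply to every such layout.

\subsection{Computing Offloading Model}\label{sec:queues}
Tasks are generated by a Poisson process with TGR $\xi>0$. Independent thinning
with COR $\beta\in(0,1)$ gives two independent Poisson streams. The stream of
rate $\lambda_0=(1-\beta)\xi$ enters the local processor (server~0). The stream
of rate $\lambda=\beta\xi$ enters the remote branch, which is the transmitter
(server~1) followed by the edge server (server~2). Each server is
first-come-first-served (FCFS) with an infinite buffer. All service times are
independent and exponential, with rates
\begin{equation}\label{eq:rates}
\mu_0=\frac{1}{(1-\beta)G},\qquad \mu_1=\frac{1}{\beta K},\qquad
\mu_2=\frac{1}{\beta H}.
\end{equation}
These are $\mu^{\rm l},\mu^{\rm t},\mu^{\rm e}$ in \cite{dong}. Put
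\[
\rho_0=\frac{\lambda_0}{\mu_0},\quad \chi_0=\mu_0-\lambda_0,\qquad
\rho_i=\frac{\lambda}{\mu_i},\quad \chi_i=\mu_i-\lambda\quad(i=1,2),\qquad
\Omega=\mu_1+\chi_2 .
\]
We assume that the network is stable, i.e., $\chi_0,\chi_1,\chi_2>0$, and
stationary.

Work \cite{dong} also describes the two branches as processing two parts of
one task. Read literally, that is a fork--join system whose branches are
dependent and each receive rate $\xi$. Its theorem, stability constraints and
proof all use the thinned streams above, and this is the model we analyse.

Write $\cE(r_1,\dots,r_d)$ for the law of a sum of independent exponential
variables with rates $r_1,\dots,r_d$. We use two textbook facts.
\begin{itemize}
\item[(F1)] \emph{Equilibrium} \cite[Secs.~2.1--2.2]{kelly}. The local queue
length has law $(1-\rho_0)\rho_0^n$, and the remote queue lengths have joint
law $(1-\rho_1)\rho_1^m(1-\rho_2)\rho_2^n$. A task that finds its branch with
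this law, as a typical task does, has system time $\cE(\chi_0)$ or
$\cE(\chi_1,\chi_2)$, respectively.
\item[(F2)] \emph{Palm inversion} \cite[Ch.~1]{bb}. In a stationary marked
arrival stream of rate $a$, let $T$ be the mark of a typical arrival and $A$
the gap before it. The mark $T_*$ of the first arrival after time $0$ satisfies
$\E[f(T_*)]=a\,\E[Af(T)]$ for every measurable $f\ge0$.
\end{itemize}

\subsection{Investigated Performance Metrics}
Two quantities are called the MAoI in \cite{dong}, and we evaluate both. Let
$(A^\lo,T^\lo)$ and $(A^\re,T^\re)$ be the preceding arrival gap and the system
time of a typical task in the local and remote branches. As in
\cite[Appendix~B]{dong}, the two pairs are independent. The first quantity is
\begin{equation}\label{eq:M}
M=\frac1\xi+\lambda_0\,\E\big[A^\lo T^\lo\one\{T^\lo>T^\re\}\big]
+\lambda\,\E\big[A^\re T^\re\one\{T^\re>T^\lo\}\big].
\end{equation}
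This is the right side of \cite[Eq.~(9)]{dong}, with the two moments of the
exponential generation gap inserted. It is what the proof of
\cite[Theorem~1]{dong} sets out to compute and what the simulations there
estimate.

The second quantity is the time average in \cite[Eq.~(5)]{dong}. Let
$\Delta(t)$ be $t$ minus the largest generation time of a task completed by
time $t$. Since the stationary network is ergodic, almost surely
\begin{equation}\label{eq:avg}
\bar\Delta=\lim_{L\to\infty}\frac1L\int_0^L\Delta(t)\,{\rm d}t=\E[\Delta(0)].
\end{equation}

\section{Performance Analysis}\label{sec:analysis}
Both metrics are determined by the first task that enters each branch after
time $0$. We first find the law of that task and then read off the MAoI.

\subsection{The First Task After a Fixed Time}
Define three laws for the remote queue lengths $(m,n)$:
\[
\pi_1(m,n)=(1-\rho_1)\rho_1^m(1-\rho_2)\rho_2^n,\qquad
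\pi_2(m,n)=\one\{m=0\}(1-\rho_2)\rho_2^n,\qquad
\pi_3(m,n)=\one\{m=n=0\}.
\]
Let $J(t)$ be the Markov chain that moves from $1$ to $2$ at rate $\chi_1$,
moves from $2$ to $3$ at rate $\chi_2$, and then stays at $3$.

\begin{lemma}\label{lem:drain}
If the remote branch starts with law $\pi_j$ and receives no arrivals, then its
law at time $t$ is $\sum_{i=1}^3\Pb(J(t)=i\mid J(0)=j)\,\pi_i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drain}.
\end{proof}

Let $R^\re$ be the arrival time of the first remote task after time $0$, and
let $T^\re_*$ be its system time. Define $R^\lo$ and $T^\lo_*$ likewise for the
local branch.

\begin{lemma}\label{lem:first}
The pair $(R^\re,T^\re_*)$ has law $\sum_{k=1}^4p_k\,\cE(u_k)\otimes\cE(v_k)$,
where $\otimes$ denotes the product of laws and
\begin{equation}\label{eq:table}
\begin{array}{c|c|c|c}
k&p_k&u_k&v_k\\ \hline
1&\rho_1&(\mu_1)&(\chi_1,\chi_2)\\
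2&(1-\rho_1)\rho_2\,\mu_1/\Omega&(\mu_1,\mu_2)&(\Omega,\chi_2)\\
3&(1-\rho_1)\rho_2\,\chi_2/\Omega&(\mu_1,\mu_2)&(\Omega,\mu_1,\mu_2)\\
4&(1-\rho_1)(1-\rho_2)&(\mu_1,\mu_2,\lambda)&(\mu_1,\mu_2)
\end{array}
\end{equation}
The pair $(R^\lo,T^\lo_*)$ has law
\begin{equation}\label{eq:locallaw}
\rho_0\,\cE(\mu_0)\otimes\cE(\chi_0)
+(1-\rho_0)\,\cE(\mu_0,\lambda_0)\otimes\cE(\mu_0).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:first}.
\end{proof}

\subsection{Age of Information Analysis}
For a list of rates $r=(r_1,\dots,r_d)$ and $X\sim\cE(r)$, set
\begin{equation}\label{eq:phi}
\phi_r(s)=\E[e^{-sX}]=\prod_{i=1}^d\frac{r_i}{r_i+s},\qquad
h_r(s)=\E[Xe^{-sX}]=\phi_r(s)\sum_{i=1}^d\frac1{r_i+s}.
\end{equation}
The second formula follows by differentiating the first. The next result
replaces \cite[Theorem~1]{dong}.

\begin{theorem}\label{thm}
Consider the stationary FCFS Jackson network of Section~\ref{sec:queues}, with
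$0<\beta<1$ and $\chi_0,\chi_1,\chi_2>0$. Let $p_k,u_k,v_k$ be as in
\eqref{eq:table}.

(a) The expectation \eqref{eq:M} equals
\begin{equation}\label{eq:main}
M=\frac1\xi+\rho_0\,g(\chi_0)+(1-\rho_0)\,g(\mu_0)
+\sum_{k=1}^4p_k\big[h_{v_k}(0)-h_{v_k}(\chi_0)\big],
\end{equation}
where
\[
g(s)=\frac{\chi_1\chi_2}{(\chi_1+s)(\chi_2+s)}
\left(\frac1s+\frac1{\chi_1+s}+\frac1{\chi_2+s}\right).
\]

(b) The time average \eqref{eq:avg} equals
\begin{equation}\label{eq:mainb}
\bar\Delta=\Psi(\chi_0)+\frac{\mu_0}{\chi_0}\big[\Psi(\lambda_0)-\Psi(\mu_0)\big]
+\lambda_0\Psi'(\mu_0),\qquad
\Psi(s)=\frac1s\Big[1-\sum_{k=1}^4p_k\,\phi_{u_k}(s)\phi_{v_k}(s)\Big].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

All denominators are positive, so the case $\mu_1=\mu_2$ needs no separate
treatment. At the two ends of the range of $\beta$ the metrics agree, and they
reduce to the known values for one queue \cite{kaul} and for a tandem
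\cite{kam,miguelez}.

\begin{corollary}\label{cor}
Fix $\xi,G,K,H$, and evaluate the right sides below at the limiting rates.
If $\xi G<1$ and $\beta\to0$ (local computing), then
\begin{equation}\label{eq:loc}
M,\ \bar\Delta\ \longrightarrow\ \frac1\xi+\frac1{\mu_0}+\frac{\rho_0^2}{\chi_0}.
\end{equation}
If $\xi K<1$, $\xi H<1$ and $\beta\to1$ (remote computing), then
\begin{equation}\label{eq:rem}
M,\ \bar\Delta\ \longrightarrow\ \frac1\xi+\frac1{\mu_1}+\frac1{\mu_2}
+\frac{\rho_1^2}{\chi_1}+\frac{\rho_2^2}{\chi_2}+\frac{\rho_1\rho_2}{\Omega}.
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Equation \eqref{eq:loc} is \cite[Corollary~1]{dong}. Equation \eqref{eq:rem} is
\cite[Corollary~2]{dong}, because
$(\mu_1+\mu_2)\Omega-\mu_1\mu_2=\mu_1\Omega+\mu_2\chi_2$. Those two formulas
are therefore correct.

\section{Numerical Results and Analysis}\label{sec:num}
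This section compares Theorem~\ref{thm} with the printed formula by exact
evaluation. It is not used in the proof of the theorem.

\subsection{Comparison with the Printed Formula}
Let $F$ denote the expression in \cite[Eqs.~(10)--(15)]{dong}.

\begin{proposition}\label{prop}
Let $\beta=1/2$ and $\xi=\mu_0=\mu_1=c>0$, so that the network is stable for
$\mu_2>c/2$. As $\mu_2\to\infty$,
\begin{equation}\label{eq:limits}
F\to1+\frac9{4c}-\frac1{4c^2},\qquad
M\to\frac{55}{18c},\qquad \bar\Delta\to\frac{107}{48c}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

For $c=1/10$ the limit of $F$ is $-3/2$. Thus $F$ is negative for all large
finite $\mu_2$, and it cannot be a mean age under any interpretation.

\subsection{Analysis}\label{sec:why}
The negative values arise because some terms of $F$ do not have the dimension
of time. Restoring the missing factors is not enough. At $c=1$, the limit of
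$F$ is unaffected by inserting factors of $\xi$, $\mu_0$ or $\mu_1$, and it
equals $3=54/18$, while $M\to55/18$.

There is also an error in the derivation. Appendix~B of \cite{dong} expands an
expectation conditional on $T^\lo>T^\re$ according to whether the local task
waits, but it weights the two cases by their unconditional probabilities. A
task that does not wait has system time $\cE(\mu_0)$, so the correct weight is
\[
\Pb(\text{no wait}\mid T^\lo>T^\re)
=(1-\rho_0)\,\frac{\phi_{v_1}(\mu_0)}{\phi_{v_1}(\chi_0)}<1-\rho_0 .
\]

Finally, \eqref{eq:limits} shows that $M\ne\bar\Delta$ in general, so the
identification made in \cite[Lemma~2]{dong} fails for the Jackson network.
Formula \eqref{eq:main} gives the metric studied in \cite{dong}, and formula
\eqref{eq:mainb} gives the average age of the newest completed task.

\section{Conclusion}\label{sec:end}
The main formula of \cite{dong} is false as printed. For the same Jackson model
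and all stable rates, we have proved exact formulas for the expectation it was
meant to evaluate and for the time-average AoI. Both follow from the fact that
a stationary tandem without arrivals remains a mixture of three product laws.
We have not recomputed the optimal COR and TGR reported in \cite{dong}, and we
give no formula for a fork--join system with simultaneous arrivals.

\appendices
\section{Proof of Lemma~\ref{lem:drain}}\label{app:drain}
Without arrivals, the generator $Q$ of the queue lengths acts on a law $\nu$ by
\[
(\nu Q)(m,n)=\one\{n>0\}\big[\mu_1\nu(m+1,n-1)-\mu_2\nu(m,n)\big]
+\mu_2\nu(m,n+1)-\one\{m>0\}\,\mu_1\nu(m,n).
\]
For $\nu=\pi_1$ the square bracket vanishes, since $\mu_1\rho_1/\rho_2=\mu_2$.
For $\nu=\pi_2$ the two terms containing $\mu_1$ vanish. Moreover,
$\one\{m>0\}\pi_1=\pi_1-(1-\rho_1)\pi_2$ and
$\one\{n>0\}\pi_2=\pi_2-(1-\rho_2)\pi_3$. Hence
\[
\pi_iQ=\lambda\pi_i-\mu_i\big[\pi_i-(1-\rho_i)\pi_{i+1}\big]
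=\chi_i(\pi_{i+1}-\pi_i)\quad(i=1,2),\qquad \pi_3Q=0 .
\]
Thus $Q$ acts on $\pi_1,\pi_2,\pi_3$ as the generator of $J$ acts on its three
states. Since $Q$ is bounded, summing the series for $e^{tQ}$ proves the
lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:first}}\label{app:first}
Write $R=R^\re$. It has law $\cE(\lambda)$ and is independent of the state at
time $0$ and of the service times. By (F1) and Lemma~\ref{lem:drain}, given
$R=t$, the queue lengths $N$ found by the task have law $\E[\pi_{J(t)}]$, where
$J(0)=1$. Given $(R,N)$, the law of $T^\re_*$ depends only on $N$, because
service is memoryless and later tasks cannot delay this one. We may therefore
generate $(R,T^\re_*)$ as follows: run $J$ independently of $R$, draw $N$ from
$\pi_{J(R)}$, and draw $T^\re_*$ given $N$. In this construction $R$ and
$T^\re_*$ are independent given $J(R)$.

A race between independent exponential clocks of rates $a$ and $b$ lasts a time
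$\cE(a+b)$. The first clock wins with probability $a/(a+b)$, independently of
that time, and the loser starts afresh. We race $R$ against the jumps of $J$
and use $\lambda+\chi_i=\mu_i$.
\begin{itemize}
\item $J(R)=1$ has probability $\rho_1$, and then $R\sim\cE(\mu_1)$. The task
finds the law $\pi_1$, so $T^\re_*\sim\cE(\chi_1,\chi_2)$ by (F1). This is
row~1.
\item $J(R)=3$ has probability $(1-\rho_1)(1-\rho_2)$, and then
$R\sim\cE(\mu_1,\mu_2,\lambda)$. The task finds the branch empty, so
$T^\re_*\sim\cE(\mu_1,\mu_2)$. This is row~4.
\item $J(R)=2$ has probability $(1-\rho_1)\rho_2$, and then
$R\sim\cE(\mu_1,\mu_2)$. The task finds the law $\pi_2$ and starts a
transmission of length $S\sim\cE(\mu_1)$ at once. Meanwhile the edge queue
receives nothing. So we repeat the construction, with $S$ in place of $R$ and a
new copy of $J$ started at $2$. This race lasts $\cE(\Omega)$. With probability
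$\mu_1/\Omega$ the transmission wins. The task then finds the edge queue with
its equilibrium law and stays there for $\cE(\chi_2)$, by the single-queue case
of (F1). This is row~2. Otherwise the transmission takes a further
$\cE(\mu_1)$, and the task finds the edge queue empty and stays for
$\cE(\mu_2)$. This is row~3.
\end{itemize}

A single queue is the case $j=2$ of Lemma~\ref{lem:drain}, with
$(\lambda_0,\mu_0)$ in place of $(\lambda,\mu_2)$. There is one race, between
the rates $\lambda_0$ and $\chi_0$. With probability $\rho_0$ the task arrives
after $\cE(\mu_0)$ and finds the equilibrium law. Otherwise it arrives after
$\cE(\mu_0,\lambda_0)$ and finds the queue empty. This is
\eqref{eq:locallaw}.\hfill$\square$

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
(a) Apply (F2) to each branch in \eqref{eq:M}, holding the system time of the
other branch fixed. This gives
\begin{equation}\label{eq:palm}
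M=\frac1\xi+\E\big[T^\lo_*\one\{T^\lo_*>T^\re\}\big]
+\E\big[T^\re_*\one\{T^\re_*>T^\lo\}\big].
\end{equation}
The two variables in each expectation are independent, and by (F1) we have
$T^\lo\sim\cE(\chi_0)$ and $T^\re\sim\cE(v_1)$. If $X\sim\cE(s)$ is independent
of $T^\re$, then memorylessness and \eqref{eq:phi} give
\[
\E\big[X\one\{X>T^\re\}\big]=\E\big[(T^\re+1/s)\,e^{-sT^\re}\big]=g(s).
\]
By \eqref{eq:locallaw}, the first expectation in \eqref{eq:palm} is therefore
$\rho_0g(\chi_0)+(1-\rho_0)g(\mu_0)$. By \eqref{eq:table}, the second is
\[
\E\big[T^\re_*(1-e^{-\chi_0T^\re_*})\big]
=\sum_{k=1}^4p_k\big[h_{v_k}(0)-h_{v_k}(\chi_0)\big].
\]
This proves \eqref{eq:main}.

(b) Let $Z^\lo=R^\lo+T^\lo_*$ and $Z^\re=R^\re+T^\re_*$ be the completion times
of the two first tasks. They are independent. We have $\Delta(x)>x$ exactly
when no task generated in $[0,x]$ is complete by time $x$. Each branch
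preserves order, so almost surely this means $Z^\lo>x$ and $Z^\re>x$. Since
$\Delta(x)$ has the same law as $\Delta(0)$,
\begin{equation}\label{eq:prod}
\bar\Delta=\int_0^\infty\Pb(Z^\lo>x)\,\Pb(Z^\re>x)\,{\rm d}x .
\end{equation}
By Lemma~\ref{lem:first}, the Laplace transform of $\Pb(Z^\re>x)$ is $\Psi(s)$,
and that of $\Pb(Z^\lo>x)$ is
\[
\frac1s\left[1-\frac{\lambda_0\chi_0}{(s+\mu_0)(s+\chi_0)}
-\frac{\chi_0\lambda_0\mu_0}{(s+\lambda_0)(s+\mu_0)^2}\right]
=\frac1{s+\chi_0}+\frac{\mu_0}{(s+\lambda_0)(s+\mu_0)}
-\frac{\lambda_0}{(s+\mu_0)^2}.
\]
Hence, in agreement with \cite{inoue,rossi},
\[
\Pb(Z^\lo>x)=e^{-\chi_0x}
+\frac{\mu_0}{\chi_0}\big(e^{-\lambda_0x}-e^{-\mu_0x}\big)
-\lambda_0xe^{-\mu_0x}.
\]
Substituting this into \eqref{eq:prod} gives \eqref{eq:mainb}.\hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Lemma~\ref{lem:first} and the identity $1/\chi_i-1/\mu_i=\rho_i/\chi_i$ give
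$\E[T^\lo_*]=1/\mu_0+\rho_0^2/\chi_0$ and
\[
\E[T^\re_*]-\frac1{\mu_1}-\frac1{\mu_2}
=\rho_1\Big(\frac{\rho_1}{\chi_1}+\frac{\rho_2}{\chi_2}\Big)
+\frac{\chi_1\rho_2^2}{\Omega\chi_2}
=\frac{\rho_1^2}{\chi_1}+\frac{\rho_2^2}{\chi_2}+\frac{\rho_1\rho_2}{\Omega}.
\]
As $\beta\to0$, all rates in the lists $v_k$ tend to infinity by
\eqref{eq:rates}. Then \eqref{eq:main} gives $M=1/\xi+\E[T^\lo_*]+o(1)$. Also
$\Pb(Z^\re>x)\ge\Pb(R^\re>x)\ge1-\lambda x$, so \eqref{eq:prod} gives
\[
0\le\E[Z^\lo]-\bar\Delta\le\tfrac{\lambda}{2}\,\E[(Z^\lo)^2]\to0 .
\]
Since $\E[Z^\lo]=1/\lambda_0+\E[T^\lo_*]$, this proves \eqref{eq:loc}. As
$\beta\to1$, we have $\mu_0,\chi_0\to\infty$, so $M=1/\xi+\E[T^\re_*]+o(1)$.
The same bound with the branches exchanged completes the proof of
\eqref{eq:rem}.\hfill$\square$

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
For $i=1,2$, put $\omega_i=\chi_0+\chi_i$ and $\Omega_i=\mu_0+\chi_i$. Put also
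$\Sigma=\Omega_1+\Omega_2-\mu_0$ and $\gamma=\mu_0+\mu_1+\mu_2-\xi$. In this
notation, \cite[Eqs.~(10)--(12)]{dong} read
\begin{align*}
F&=\frac1\xi+\frac{\xi}{\omega_1\omega_2}\left[\chi_1\chi_2\,\Xi^1
+\chi_0(\gamma+\lambda)\Big(\Xi^2+\Xi^3+\frac{\beta^2\xi}{\Omega}\Xi^4
+\frac{\beta^2\xi\chi_1}{\mu_2\Omega}\Xi^5\Big)\right],\\
\Xi^1&=\frac1{\mu_0\xi}+\frac{\chi_0(\Omega_1+\omega_2)}{\mu_0\xi\Omega_1\Omega_2}
+\frac{(1-\beta)^2\xi}{\mu_0\Omega_1\Omega_2}\bigg[
\frac{\Sigma}{\Omega_2\omega_2-\Omega_1\omega_1}
\Big(\frac{\Omega_2\omega_2}{\omega_1}-\frac{\Omega_1\omega_1}{\omega_2}\Big)\\
&\hspace{5cm}+\frac{3\mu_1-2\lambda}{\chi_0}
\Big(\frac{\chi_1\chi_2}{\mu_0}+\Sigma\Big)\bigg]-\frac{2(1-\beta)^2}{\mu_0^3},\\
\Xi^2&=\frac1{\mu_1\xi}
+\frac{\chi_1\chi_2}{\mu_1\xi\Omega_1(\Omega_2+\omega_1-\mu_0)}
+\frac{\beta^2\xi}{\mu_1}\bigg[\frac{3\mu_1-2\lambda}{\mu_1\chi_1}
+\frac{\chi_2}{\omega_1\omega_2\Omega_1}\bigg]-\frac{2\beta^2\xi}{\mu_1^3}.
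\end{align*}
For the given parameters, $\lambda_0=\lambda=\chi_0=\chi_1=c/2$, $\omega_1=c$
and $\Omega_1=3c/2$. Each of $\chi_2,\omega_2,\Omega_2,\Omega,\Sigma,\gamma$
equals $\mu_2+O(1)$. Term by term,
\[
\Xi^1\to\frac1{c^2}+\frac1{3c^2}+\Big[\frac1{6c^2}+\frac1c\Big]-\frac1{2c^3},
\qquad
\Xi^2\to\frac1{c^2}+\frac1{3c^2}+\Big[\frac1c+\frac1{6c^2}\Big]-\frac1{2c^2}.
\]
In \cite[Eqs.~(13)--(15)]{dong}, every term of $\Xi^3$ and $\Xi^4$ is
$O(1/\mu_2)$ and every term of $\Xi^5$ is $O(1)$, so these three blocks
contribute nothing in the limit. The coefficients of $\Xi^1$ and $\Xi^2$ in $F$
both tend to $c/2$. This gives the limit of $F$.

In \eqref{eq:table}, $p_2,p_3\to0$ and $p_1,p_4\to1/2$. Both $g(\chi_0)$ and
$h_{v_1}(0)-h_{v_1}(\chi_0)$ tend to $3/(2c)$. Both $g(\mu_0)$ and
$h_{v_4}(0)-h_{v_4}(\chi_0)$ tend to $5/(9c)$. Hence
$M\to(1+3/2+5/9)/c=55/(18c)$. Finally,
\[
\Psi(s)\to\frac3{s+c/2}-\frac2{s+c}-\frac{c/2}{(s+c)^2},
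\]
and the derivative converges as well. So $\Psi(c/2)$, $\Psi(c)$ and $\Psi'(c)$
tend to $13/(9c)$, $7/(8c)$ and $-17/(24c^2)$. Then \eqref{eq:mainb} gives
$\bar\Delta\to107/(48c)$.\hfill$\square$

\end{document}
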